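# Stability of Kernel Clustering: A Short Proof for Single and Multiple Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (NeurIPS 2022) proved that the out-of-sample embedding of relaxed kernel $k$-means has uniform stability $\mathcal O(Kn^{-3/2})$, for $K$ clusters and $n$ samples. Their argument follows each of the $K$ leading eigenvalues and eigenvectors separately. We give a proof that never compares an eigenvector with its perturbed version. The loss depends on the sample only through the truncated inverse of the covariance matrix, and the change in this inverse can be bounded entry by entry. Apart from the spectral theorem, only Weyl's inequality is quoted. The argument needs one eigengap instead of $K$ and yields the stronger bound $\mathcal O(n^{-2})$, whose order is optimal. It also proves the multiple kernel version of the theorem.

## 1 Introduction

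Relaxed kernel $k$-means embeds a training set using the $K$ leading eigenvectors of its kernel matrix. Liang et al. [1] extend this embedding to unseen points and ask how much the resulting loss can change when one training point is replaced. Their main theorem [1, Theorem 5.2] bounds the change by $c_0Kn^{-3/2}$, provided that the $K$-th eigenvalue and the first $K$ eigengaps are bounded below. Their analysis of multiple kernel clustering is built on this result.

The proof in [1], the only one we know of, divides the change in the loss into $K$ terms and splits each into an eigenvalue part and an eigenvector part. Both parts are compared with those of a third, leave-one-out matrix. They are then estimated using Weyl's inequality, an interlacing lemma and a $\sin\theta$ theorem.

These decompositions can be avoided. The loss is an affine function of one matrix $\mathbf G$, the rank-$K$ truncated inverse of the covariance matrix $\mathbf C$. Replacing a sample moves $\mathbf C$ by at most $2/n$. Write the changes in $\mathbf G$ and $\mathbf C$ with the old eigenbasis on the left and the new eigenbasis on the right. Each entry of the first is then bounded by a constant times the corresponding entry of the second, and summing squares finishes the proof.

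This paper makes three contributions:

1) It proves [1, Theorem 5.2] in full, without a $\sin\theta$ theorem, interlacing or a leave-one-out matrix. The hypotheses are weaker and the bound has the optimal order $n^{-2}$.

2) It derives the multiple kernel theorem [1, Theorem 5.4] from the same lemma, with the factor $mK$ reduced to $\sqrt m$ for $m$ kernels.

3) It shows that the excess risk claim of [1] requires rescaling the embedding, and proves the claimed single kernel rate after rescaling.

Section 2 fixes notation and Section 3 credits earlier work. Section 4 describes the embedding, Section 5 states the results, and Section 6 gives two examples. Section 7 concludes. The proofs are in the appendix, where **Sections A.1 and A.2 form the entire proof of the main theorem**.

## 2 Notations

The training set is $S=\{\mathbf x_t\}_{t=1}^n\subset\mathcal X$, and $S^i$ is obtained by replacing $\mathbf x_i$ with $\mathbf x_i'$. A superscript $i$ marks objects computed from $S^i$. We fix $1\le K<n$. As in [1], every kernel has the form $k(\mathbf x,\mathbf y)=\phi(\mathbf x)^\top\phi(\mathbf y)$ with $\|\phi(\mathbf x)\|\le1$.

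A stability statement involves only the points of $S\cup S^i$ and two test points. Their feature vectors span a space of dimension at most $n+3$, so in such statements we may take them to lie in $\mathbb R^d$ with $d=n+3$.

The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Eigenvalues are listed in nonincreasing order. For $c,c_1>0$, we call a positive semidefinite matrix **$(c,c_1)$-separated** if its eigenvalues satisfy

$$\lambda_K\ge 1/c\qquad\text{and}\qquad\lambda_K-\lambda_{K+1}\ge c_1 .$$

We use Weyl's inequality [2, Corollary III.2.6]: for real symmetric matrices $\mathbf A,\mathbf B$ of the same size and every $j$,

$$|\lambda_j(\mathbf A)-\lambda_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|_{op}\le\|\mathbf A-\mathbf B\|_F .$$

## 3 Related Work

Two lines of work bear on the proof.

**Stability and Kernel Embeddings.** Uniform stability is due to Bousquet and Elisseeff [3]. The embedding and loss studied here are those of [1]. Later work of Liang et al. [4] treats the consistency of the learned kernel weights. Passing from the kernel matrix to the covariance operator is standard [5], and the computation behind Proposition 4.1 also appears in [1]. For kernel PCA, Zwald and Blanchard [6] control the leading eigenspace using only the $K$-th gap. Our excess risk estimate adapts the usual argument for PCA, as presented by Reiß and Wahl [7, Proposition 2.2].

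**Perturbation of Matrix Functions.** Computing a Frobenius norm in two different eigenbases is a classical device. It proves the matrix case of the Birman–Solomyak inequality for Lipschitz functions, by way of Löwner's formula; see [8, Section 4]. De Vito, Rosasco and Toigo [9, Lemma 7 of the arXiv version] use it for spectral filters of kernel operators and attribute their proof to Maurer. This is the closest precedent for our method. Perturbation bounds for truncated inverses are also known; see Hansen [10] and Gluch et al. [11, Section 5.2]. Our contribution is the observation that this device replaces the perturbation analysis of [1]. We prove the required instance directly and assume none of these results.

## 4 Framework

### 4.1 The Embedding and Its Loss

Let $\mathbf K_n$ be the kernel matrix of $S$. Let $\lambda_1,\dots,\lambda_K>0$ be the leading eigenvalues of $\frac1n\mathbf K_n$, with orthonormal eigenvectors $\mathbf h_j=(h_{tj})_{t=1}^n$. The embedding $\tilde H=\{\tilde h_j\}_{j=1}^K$ and its loss are [1, Eqs. (9) and (5)]

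$$\tilde h_j(\mathbf x)=\frac1{n\lambda_j}\sum_{t=1}^n h_{tj}\,k(\mathbf x,\mathbf x_t),\tag{1}$$

$$l(\mathbf x,\mathbf y,\tilde H)=k(\mathbf x,\mathbf x)-k(\mathbf x,\mathbf y)\sum_{j=1}^K\tilde h_j(\mathbf x)\tilde h_j(\mathbf y).\tag{2}$$

Given base kernels $k_1,\dots,k_m$ and weights $\boldsymbol\alpha$ in the probability simplex, put $k_{\boldsymbol\alpha}=\sum_p\alpha_p^2k_p$. This kernel has feature map $\phi_{\boldsymbol\alpha}=(\alpha_1\phi_1,\dots,\alpha_m\phi_m)$, kernel matrix $\mathbf K_{\boldsymbol\alpha}$ and embedding $\tilde H_{\boldsymbol\alpha}$. The loss of $\tilde H_{\boldsymbol\alpha}$ is (2) with $k_{\boldsymbol\alpha}(\mathbf x,\mathbf y)$ in the second term. As in [1, Eq. (5) and Section A.4], the first term carries no weights and cancels in differences.

### 4.2 The Loss as a Function of One Matrix

Define the covariance matrix $\mathbf C=\frac1n\sum_{t=1}^n\phi(\mathbf x_t)\phi(\mathbf x_t)^\top$.

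**Proposition 4.1.** *The matrices $\mathbf C$ and $\frac1n\mathbf K_n$ have the same nonzero eigenvalues, with multiplicity. If $\lambda_K>0$, there are orthonormal vectors $\mathbf v_1,\dots,\mathbf v_K$ with $\mathbf C\mathbf v_j=\lambda_j\mathbf v_j$ such that*

$$l(\mathbf x,\mathbf y,\tilde H)=k(\mathbf x,\mathbf x)-\frac{k(\mathbf x,\mathbf y)}n\,\phi(\mathbf x)^\top\mathbf G\,\phi(\mathbf y),\qquad \mathbf G=\sum_{j=1}^K\frac{\mathbf v_j\mathbf v_j^\top}{\lambda_j}.\tag{3}$$

## 5 Theoretical Analysis

### 5.1 Stability and Generalization for a Single Kernel

The main theorem is as follows.

**Theorem 5.1.** *Suppose that $\frac1n\mathbf K_n$ is $(c,c_1)$-separated with $c_1\ge4/n$. Then $\tilde H^i$ is well defined, and for all $\mathbf x,\mathbf y\in\mathcal X$,*

$$|l(\mathbf x,\mathbf y,\tilde H)-l(\mathbf x,\mathbf y,\tilde H^i)|\le\frac{8c}{c_1n^2}.$$

**Remark 1.** The hypotheses of [1, Theorem 5.2] are $\lambda_K\ge1/c$ and $\lambda_j-\lambda_{j+1}\ge c_1\ge4/\sqrt n$ for every $j\le K$. They imply ours, and under them

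$$\frac{8c}{c_1n^2}\le\frac{2c}{n\sqrt n}\le\frac{2cK}{n\sqrt n}.$$

That theorem therefore holds with $c_0=2c$. Theorem 5.1 also allows ties among the leading $K$ eigenvalues, and it assumes nothing about the spectrum for $S^i$.

For generalization, let $S$ be drawn i.i.d. from $\mathbb P$, and let $\phi$ be a measurable map into a separable Hilbert space. Let $R(H)=\mathbb E\,l(\mathbf x,\mathbf y,H)$ for independent $\mathbf x,\mathbf y\sim\mathbb P$. The benchmark $H^*$ in [1] consists of the $K$ leading orthonormal eigenfunctions of the integral operator of $k$ on $L^2(\mathbb P)$.

The functions (1) have empirical $L^2$ norm $n^{-1/2}$, so they must be rescaled before being compared with $H^*$ (see Section 6.2). Put $\hat h_j=\sqrt n\,\tilde h_j$, with $\hat h_j=0$ if $\lambda_j=0$. By (2) and Theorem 5.1, the embedding $\hat H=\{\hat h_j\}$ satisfies the stability bound $8c/(c_1n)$. Its excess risk can be bounded directly.

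**Proposition 5.2.** *Without any assumption on the eigenvalues, $\ \mathbb E_SR(\hat H)-R(H^*)\le2\sqrt{K/n}$.*

**Remark 2.** The assumption $\lambda_K\ge1/c$ forces $K\le c$, because $\mathrm{Tr}(\frac1n\mathbf K_n)\le1$. In the setting of [1], Proposition 5.2 thus gives $\mathcal O(n^{-1/2})$ for $\hat H$. This is the rate announced there, without logarithmic factors.

### 5.2 Stability for Multiple Kernels

Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be the weights used on $S$ and $S^i$, respectively.

**Theorem 5.3.** *Suppose that $\frac1n\mathbf K_{\boldsymbol\alpha}$ and $\frac1n\mathbf K_{\boldsymbol\beta}$, both computed on $S$, are $(c,c_1)$-separated with $c_1\ge4/n$. Then for all $\mathbf x,\mathbf y\in\mathcal X$,*

$$|l(\mathbf x,\mathbf y,\tilde H_{\boldsymbol\alpha})-l(\mathbf x,\mathbf y,\tilde H^i_{\boldsymbol\beta})|\le\frac{12c}{c_1n}\|\boldsymbol\alpha-\boldsymbol\beta\|_2+\frac{8c}{c_1n^2}.$$

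**Remark 3.** If $\|\boldsymbol\alpha-\boldsymbol\beta\|_\infty\le\eta$, then $\|\boldsymbol\alpha-\boldsymbol\beta\|_2\le\sqrt m\,\eta$. The bound $c_0mK\eta/n+c_0Kn^{-3/2}$ of [1, Theorem 5.4] follows with $c_0=12c/c_1$.

## 6 Examples

### 6.1 Optimality of the Rate

Take $\mathcal X=\{\mathbf e_1,\mathbf e_2\}\subset\mathbb R^2$, the linear kernel and $K=1$. Let $n\ge64$ be divisible by $4$, and let $S$ contain $s=3n/4$ copies of $\mathbf e_1$. The nonzero eigenvalues are $3/4$ and $1/4$, so the hypotheses of [1, Theorem 5.2] hold with $c=2$ and $c_1=1/2$.

By (1) and (2), $l(\mathbf e_1,\mathbf e_1,\tilde H)=1-1/s$. Replacing one $\mathbf e_2$ by $\mathbf e_1$ changes this loss by

$$\frac1{s(s+1)}\ge\frac1{n^2}.$$

Hence the order $n^{-2}$ for $\tilde H$ is optimal, as is the order $n^{-1}$ for $\hat H$.

### 6.2 The Role of Normalization

Take $k\equiv1$ and $K=1$. Then $\tilde h_1^2\equiv1/n$, so the loss of $\tilde H$ is identically $1-1/n$, whereas $R(H^*)=0$. Thus [1, Proposition 5.1] and the excess risk bound derived from it fail for $\tilde H$. Conversely, Section 6.1 shows that stability of order $n^{-3/2}$ fails for $\hat H$.

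The stability theorem of [1] is therefore a statement about $\tilde H$, in agreement with its proof there. The excess risk claim should be read as a statement about $\hat H$.

## 7 Conclusions and Future Work

The single and multiple kernel stability theorems of [1] both follow from one entrywise comparison of truncated inverses. We have not revisited the application to SimpleMKKM [1, Theorem 5.5], which concerns the iterates of a particular optimizer. By Theorem 5.3, any rule whose weights move by $\mathcal O(1/n)$ in Euclidean norm attains the single kernel rate under the separation hypothesis. It would be useful to determine which weight-learning algorithms have this property.

## A Proofs

### A.1 Proof of Proposition 4.1

*Proof.* Let $\boldsymbol\Phi$ have rows $\phi(\mathbf x_t)^\top$. Then $\mathbf K_n=\boldsymbol\Phi\boldsymbol\Phi^\top$ and $n\mathbf C=\boldsymbol\Phi^\top\boldsymbol\Phi$ have the same nonzero eigenvalues. For $j\le K$, the vectors $\mathbf v_j=\boldsymbol\Phi^\top\mathbf h_j/\sqrt{n\lambda_j}$ are orthonormal and satisfy $\mathbf C\mathbf v_j=\lambda_j\mathbf v_j$. Equation (1) reads

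$$\tilde h_j(\mathbf x)=\frac{\phi(\mathbf x)^\top\boldsymbol\Phi^\top\mathbf h_j}{n\lambda_j}=\frac{\phi(\mathbf x)^\top\mathbf v_j}{\sqrt{n\lambda_j}}.\tag{4}$$

Substituting into (2) gives (3). $\square$

### A.2 Proof of Theorem 5.1

The proof uses one lemma.

**Lemma A.1.** *Let $\mathbf C,\mathbf C'$ be positive semidefinite matrices with orthonormal eigenbases $(\mathbf v_j)$, $(\mathbf u_r)$ and nonincreasing eigenvalues $(\lambda_j)$, $(\mu_r)$. Suppose that $\mathbf C$ is $(c,c_1)$-separated and $\|\mathbf C-\mathbf C'\|_F\le c_1/2$. Then $\mu_K>0$, and the matrices $\mathbf G=\sum_{j\le K}\mathbf v_j\mathbf v_j^\top/\lambda_j$ and $\mathbf G'=\sum_{r\le K}\mathbf u_r\mathbf u_r^\top/\mu_r$ satisfy*

$$\|\mathbf G-\mathbf G'\|_F\le\frac{4c}{c_1}\|\mathbf C-\mathbf C'\|_F .$$

*Proof.* Weyl's inequality gives $|\lambda_j-\mu_j|\le c_1/2$ for all $j$. Since $\lambda_K\ge\lambda_K-\lambda_{K+1}\ge c_1$, it follows that

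$$\mu_K\ge\frac{\lambda_K}2\ge\frac1{2c},\qquad\lambda_K-\mu_{K+1}\ge\frac{c_1}2,\qquad\mu_K-\lambda_{K+1}\ge\frac{c_1}2 .$$

Put $a_j=1/\lambda_j$ and $b_j=1/\mu_j$ for $j\le K$, and $a_j=b_j=0$ for $j>K$. For all $j,r$,

$$\mathbf v_j^\top(\mathbf G-\mathbf G')\mathbf u_r=(a_j-b_r)\,\mathbf v_j^\top\mathbf u_r,\qquad \mathbf v_j^\top(\mathbf C-\mathbf C')\mathbf u_r=(\lambda_j-\mu_r)\,\mathbf v_j^\top\mathbf u_r .$$

Every matrix $\mathbf M$ satisfies $\|\mathbf M\|_F^2=\sum_{j,r}(\mathbf v_j^\top\mathbf M\mathbf u_r)^2$. It therefore suffices to check that $|a_j-b_r|\le\frac{4c}{c_1}|\lambda_j-\mu_r|$.

- If $j,r\le K$, then $|a_j-b_r|=|\lambda_j-\mu_r|/(\lambda_j\mu_r)$, and $\lambda_j\mu_r\ge c_1/(2c)$.
- If exactly one of $j,r$ is at most $K$, then $|a_j-b_r|\le2c$ and $|\lambda_j-\mu_r|\ge c_1/2$.
- If $j,r>K$, then $a_j-b_r=0$. $\square$

*Proof of Theorem 5.1.* By Proposition 4.1, $\mathbf C$ is $(c,c_1)$-separated. Moreover,

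$$\|\mathbf C-\mathbf C^i\|_F=\frac1n\big\|\phi(\mathbf x_i)\phi(\mathbf x_i)^\top-\phi(\mathbf x_i')\phi(\mathbf x_i')^\top\big\|_F\le\frac2n\le\frac{c_1}2 .$$

So Lemma A.1 applies. In particular $\lambda_K^i>0$, and $\tilde H^i$ is well defined. By (3) and $\|\phi\|\le1$,

$$|l(\mathbf x,\mathbf y,\tilde H)-l(\mathbf x,\mathbf y,\tilde H^i)|\le\frac1n\|\mathbf G-\mathbf G^i\|_F\le\frac1n\cdot\frac{4c}{c_1}\cdot\frac2n=\frac{8c}{c_1n^2}.\qquad\square$$

### A.3 Proof of Proposition 5.2

*Proof.* We work in the full feature space, where (4) still holds and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Put $\boldsymbol\Sigma=\mathbb E\,\phi(\mathbf x)\phi(\mathbf x)^\top$ and $\boldsymbol\Delta=\boldsymbol\Sigma-\mathbf C$. The operator $\mathbf C$ averages $n$ i.i.d. terms of norm at most $1$, so $\mathbb E\boldsymbol\Delta=0$ and $\mathbb E\|\boldsymbol\Delta\|_F^2\le1/n$.

Let $A$ map $\mathbf w$ to $\phi(\cdot)^\top\mathbf w\in L^2(\mathbb P)$. The integral operator is $AA^*$ and $\boldsymbol\Sigma=A^*A$, so they have the same nonzero eigenvalues. Hence

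$$R(H^*)=\mathrm{Tr}\,\boldsymbol\Sigma-\mathrm{Tr}(\mathbf P^*\boldsymbol\Sigma)$$

for a nonrandom orthogonal projection $\mathbf P^*$ of rank at most $K$.

For $j\le K$ with $\lambda_j>0$, equation (4) gives

$$\mathbb E_{\mathbf x,\mathbf y}\big[k(\mathbf x,\mathbf y)\hat h_j(\mathbf x)\hat h_j(\mathbf y)\big]=\frac{\|\boldsymbol\Sigma\mathbf v_j\|^2}{\lambda_j}=\frac{\|\lambda_j\mathbf v_j+\boldsymbol\Delta\mathbf v_j\|^2}{\lambda_j}\ge\lambda_j+2\mathbf v_j^\top\boldsymbol\Delta\mathbf v_j .$$

Let $\mathbf P$ be the orthogonal projection onto the span of these $\mathbf v_j$. Since $\mathbf P^*$ has rank at most $K$, we have $\mathrm{Tr}(\mathbf P^*\mathbf C)\le\sum_{j\le K}\lambda_j$ (Ky Fan's maximum principle). Therefore

$$R(\hat H)-R(H^*)\le\mathrm{Tr}(\mathbf P^*\boldsymbol\Sigma)-\sum_{j\le K}\lambda_j-2\,\mathrm{Tr}(\mathbf P\boldsymbol\Delta)\le\mathrm{Tr}(\mathbf P^*\boldsymbol\Delta)+2\sqrt K\,\|\boldsymbol\Delta\|_F .$$

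Taking expectations proves the claim. $\square$

### A.4 Proof of Theorem 5.3

*Proof.* Theorem 5.1, applied to $k_{\boldsymbol\beta}$, shows that the losses of $\tilde H_{\boldsymbol\beta}$ and $\tilde H^i_{\boldsymbol\beta}$ differ by at most $8c/(c_1n^2)$. It remains to compare $\tilde H_{\boldsymbol\alpha}$ and $\tilde H_{\boldsymbol\beta}$, both computed on $S$.

Put $\zeta=\|\boldsymbol\alpha-\boldsymbol\beta\|_2$. At every point, $\phi_{\boldsymbol\alpha}$ and $\phi_{\boldsymbol\beta}$ have norm at most $1$ and differ by at most $\zeta$. Thus $\|\mathbf C_{\boldsymbol\alpha}-\mathbf C_{\boldsymbol\beta}\|_F\le2\zeta$. We claim that

$$\|\mathbf G_{\boldsymbol\alpha}-\mathbf G_{\boldsymbol\beta}\|_{op}\le8c\zeta/c_1 .$$

For $\zeta\le c_1/4$, this follows from Lemma A.1. For $\zeta>c_1/4$, the right side exceeds $2c$, while both matrices have operator norm at most $c$.

By (3), the part of the loss that depends on the weights is

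$$-\frac1n\big(\phi_{\boldsymbol\alpha}(\mathbf x)^\top\phi_{\boldsymbol\alpha}(\mathbf y)\big)\big(\phi_{\boldsymbol\alpha}(\mathbf x)^\top\mathbf G_{\boldsymbol\alpha}\,\phi_{\boldsymbol\alpha}(\mathbf y)\big).$$

Change $\boldsymbol\alpha$ to $\boldsymbol\beta$ one factor at a time. Each of the four vectors contributes at most $c\zeta/n$, and the matrix contributes at most $8c\zeta/(c_1n)$. Since $c_1\le\mathrm{Tr}\,\mathbf C_{\boldsymbol\alpha}\le1$, the total is at most $12c\zeta/(c_1n)$. $\square$
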